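# LADDER: Updating Effect-Similarity Graphs to Estimate Nested Monotone CATEs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage learner of the conditional average treatment effect (CATE) can pool units whose first-stage effect estimates are close. We study what is gained by reselecting these units as the target model improves. We consider nested monotone CATEs, which are computed from $d$ covariates, each used once, by an unknown tree of unknown monotone functions with at most $r$ arguments each. These functions may be flat or discontinuous. For fixed $d$, we construct a polynomial-time estimator, LADDER, with mean squared error $n^{-1/(r+1)+o(1)}$. The guarantee assumes overlap, bounded second moments, a doubly robust product error of order $n^{-1/(r+1)}$, and a covariate density that is bounded above and below and estimated with relative error of order $n^{-1/((r+1)(r+2))}$. The exponent is minimax optimal for every $d>r$ and depends on neither the dimension nor the depth. For binary trees it is $1/3$, compared with $1/d$ for general monotone regression. Two lower bounds explain the role of the updates. Monotone post-processing of a linear first stage has worst-case error at least of order $n^{-2/d}$ when $d\ge4$. Estimators that respect a ranking of a covariate block, learned without the other covariates, have worst-case error at least of order $n^{-1/(r+2)}$.

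## 1 Introduction

Individual treatment effects are never observed, so CATE learners regress noisy surrogates on covariates (Kennedy, 2023). Averaging the surrogates of nearby units reduces the noise, but with many covariates few units are nearby. Neighborhood Effect-Aware Regularization (NEAR; Anonymous, 2027) uses another notion of proximity. It joins units with similar plug-in CATE estimates and penalizes differences between their final predictions.

NEAR builds its graph once. Its analysis bounds the cost of plug-in error but does not establish a faster rate. Its authors report a sizable gap to an oracle graph, and they leave open the analysis of graphs that are updated from the evolving target model. The difficulty is circular: a good graph requires accurate effects, and accurate effects require a good graph. We therefore ask:

> *Can repeated pooling by estimated effect, started with no information about the CATE, reach an optimal rate that escapes the curse of dimensionality?*

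We give a positive answer when the covariates form nested blocks whose profiles can be ranked without rank reversals. For example, if one renal profile gives a larger treatment benefit than another, it gives at least as large a benefit at every value of the remaining covariates. The blocks, the rankings and the interactions between blocks are all unknown.

**Contributions.** The results hold for fixed $d$ and for trees with at most $r$ children per node.

1. We introduce LADDER, which maintains an interval for the CATE at every covariate value and uses the interval widths to rebuild its graphs. Under the nuisance conditions in the abstract, $O(\log\log n)$ updates give mean squared error $n^{-1/(r+1)+o(1)}$. The running time is a polynomial in $n$ whose degree does not depend on $d$ (Theorem 2).
2. Its plug-in stage has mean absolute error $O(n^{-1/(r+2)})$ plus the doubly robust product error. This stage needs the covariate density only to a small constant relative error, so it covers dependent covariates with an unknown continuous positive density (Theorem 1).
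3. We prove that both exponents are optimal for $d>r$. We also prove polynomially slower rates for two kinds of estimators whose rankings are never updated, in one case for sufficiently large $d$ (Theorem 3).

## 2 Related Work

**Pooling by estimated effect.** NEAR and causal isotonic calibration (van der Laan et al., 2023) pool along a fixed first-stage score, and their accuracy is limited by that score. Kalai (2004) repeatedly splits and merges groups by their fitted means to learn monotone transformations of linear and additive functions in polynomial time. We treat arbitrary nested monotone interactions and obtain the optimal exponent.

**Monotone and compositional regression.** For $d\ge3$, monotonicity alone gives squared error $n^{-1/d}$ up to logarithms (Han et al., 2019). Compositions of smooth functions admit dimension-free rates (Horowitz & Mammen, 2007; Kohler & Krzyżak, 2017; Schmidt-Hieber, 2020), but those estimators solve nonconvex problems with no polynomial-time guarantee. For components with Hölder exponent below one, the exponent in Schmidt-Hieber (2020) also deteriorates with depth. Recent tractable methods treat a rough link applied to one smooth index (Saidi & Kuchibhotla, 2026) and structured targets with Gaussian inputs (Tabanelli et al., 2026). To our knowledge, no earlier efficient estimator attains the minimax exponent for nested multivariate monotone functions.

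**Separability and tree-structured learning.** Our model is nested weak separability (Gorman, 1968). The closest earlier method is that of Pinkse (2001), who estimates inner indices by marginal integration and regresses on them, assuming smoothness and strict monotonicity. One pass of our plug-in stage is a histogram version of that idea. Meka & Zuckerman (2013) merge states of monotone branching programs that have similar conditional means and construct upper and lower approximations. Lemma 1 rests on the same observation. Schapire (1994) learns read-once formulas over a fixed set of gates, and Malach & Shalev-Shwartz (2019) learn tree-structured Boolean circuits under a correlation margin. Refining a ranking by concentrating on unresolved comparisons appears in noisy sorting and permuted isotonic matrices (Mao et al., 2018; 2020). The main new ingredient here is the update of Section 4.3, which carries ranking uncertainty through a whole tree without a slope or margin condition.

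## 3 Problem Setup

**Causal framework and estimand.** We observe $n$ independent copies of $(X,A,Y)$, with $X\in[0,1)^d$ of density $p$ and $A\in\{0,1\}$. Let $e(x)=\Pr(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. Under consistency, unconfoundedness and overlap, the CATE is $\tau=\mu_1-\mu_0$. We write $Q$ for Lebesgue measure in any dimension, and norms $\|\cdot\|_q$ refer to $Q$. The risk is $\mathcal R(f)=\int(f-\tau)^2p\,dQ$.

**Nested monotone effects.** Fix $r\ge2$. A *hierarchy* is a rooted tree with leaves $1,\dots,d$ in which each internal node has between $2$ and $r$ children. We identify a node $v$ with the block of covariates below it and write $\mathrm{ch}(v)$ for its children. The class $\mathcal T_{d,r}$ consists of all $\tau:[0,1)^d\to[-1,1]$ that, for some hierarchy and signs $s_j\in\{-1,1\}$, satisfy

$$
g_j(x_j)=s_jx_j,\qquad g_v(x_v)=\phi_v\big((g_u(x_u))_{u\in\mathrm{ch}(v)}\big),\qquad \tau=g_{\rm root}. \tag{1}
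$$

Each $\phi_v$ is an arbitrary Borel function that is nondecreasing in every argument. Sums, minima, maxima, thresholds and unknown monotone links can thus be nested to any depth. We call a value $a$ of $x_v$ a *profile* and a value $z$ of the other covariates a *context*. By (1),

$$
g_v(a)\le g_v(a')\quad\Longrightarrow\quad\tau(a,z)\le\tau(a',z)\ \text{ for every }z. \tag{2}
$$

**Nuisance estimates.** Estimates $\widehat e,\widehat\mu_0,\widehat\mu_1,\widehat p$ come from an independent sample, on which we condition. The doubly robust pseudo-outcome is

$$
Z=\widehat\mu_1(X)-\widehat\mu_0(X)+\frac{A\{Y-\widehat\mu_1(X)\}}{\widehat e(X)}-\frac{(1-A)\{Y-\widehat\mu_0(X)\}}{1-\widehat e(X)}.
$$

We measure nuisance error by

$$
\zeta=\|\widehat e-e\|_2\big(\|\widehat\mu_0-\mu_0\|_2+\|\widehat\mu_1-\mu_1\|_2\big),\qquad \eta=\|p/\widehat p-1\|_\infty .
$$

**Assumption 1 (Model and nuisances).** *The CATE lies in $\mathcal T_{d,r}$. For some $c_0>0$, both $p$ and $\widehat p$ take values in $[c_0,1/c_0]$, and $\widehat e$ takes values in $[c_0,1-c_0]$. Both $|\widehat\mu_a|$ and $\mathbb E[Y^2\mid X,A]$ are at most $1/c_0$. Finally, $\eta\le1/(d2^{d+1})$.*

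Constants $c,C>0$ depend only on $(d,r,c_0)$, and $n$ is assumed to exceed a constant of the same kind.

## 4 Method

We split the sample into three equal parts, used in Sections 4.2, 4.3 and 4.4. The first two stages are run for every hierarchy and sign vector.

### 4.1 Pooled estimates

Disjoint sets of profiles at a node $v$ define a graph that joins units whose profiles lie in the same set. With infinite penalty strength, a quadratic graph penalty assigns one value to each set. We use a weighted form of this pooling. Given a set $R$ of profiles, a weight $\omega:[0,1)^d\to[0,2]$, a baseline $f:[0,1)^d\to[-1,1]$ and a batch of $N$ unused observations, put

$$
\widehat\mu(R)=\frac1{Q(R)}\left[\int 1_R(x_v)\,\omega f\,dQ+\frac1N\sum_{i}1_R(X_{i,v})\,\omega(X_i)\frac{Z_i-f(X_i)}{\widehat p(X_i)}\right]. \tag{3}
$$

Its target $\mu(R)$ is the $Q$-average over $R$ of the *weighted partial effect*

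$$
m_v(a)=\int\omega(a,z)\tau(a,z)\,dz .
$$

At the root, $m_v=\omega\tau$. Every set constructed below is a finite union of half-open boxes, and empty sets are discarded.

### 4.2 Plug-in stage

Let $W=\lceil n^{1/(r+2)}\rceil$ and $\omega\equiv1$. A *sweep* with baseline $f$ constructs functions $\widehat m_v$ from the leaves upward.

At a leaf, the cells are $W$ equal intervals. At an internal node, the cells are products of level sets of the children's functions $\widehat m_u$. On each cell, $\widehat m_v$ is the estimate (3), rounded to the nearest midpoint of $W$ equal subintervals of $[-1,1]$. The sweep returns $\widehat m_{\rm root}$, which becomes the next baseline.

Start from $f=0$ and run $T_1=\lfloor\log_2(n/(12d))\rfloor$ sweeps. In sweep $t$, each node uses its own batch of size $\lfloor2^{t-T_1}n/(12d)\rfloor$. The last output is the baseline $f$ throughout the next stage.

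### 4.3 Graph updates driven by the target model

**State.** The profiles of each node are partitioned into finitely many *strata*. A *tuple* at an internal node is a product of one stratum from each child. We maintain three properties:

- The strata of a leaf are intervals.
- Every tuple lies within one stratum of its node.
- The strata of the root are its tuples.

The target model is a bracket $[L(x),U(x)]\subseteq[-1,1]$ that is constant on root strata. Initially each node has one stratum and the bracket is $[-1,1]$.

A round uses the weight $\omega=U-L$. By the properties above, $\omega$ depends on $x_v$ only through the stratum of $x_v$.

**Ladders.** Let $\kappa=1+\log_2n$, and let $B$ be the smallest power of two with $B\ge32r\kappa$. A round has a factor $K\ge1$, which is a power of two with $KB^d\le n$. Put $K_v=KB^{{\rm depth}(v)}$, where the root has depth zero.

The dyadic intervals of $\{1,\dots,K_v\}$ are the sets obtained by repeated halving, including the whole set and the singletons. There are fewer than $2K_v$ of them, and each point lies in at most $\kappa$.

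A *ladder* at $v$ assigns a dyadic interval $I_v(a)$ to every profile so that, in every stratum $O$,

$$
Q(I_v=\{k\}\mid O)\ge\frac1{2K_v}\ \text{ for all }k,\qquad Q(I_v=J\mid O)\le\frac2{K_v}\ \text{ for all }J. \tag{4}
$$

A singleton records a resolved rank within the stratum. A longer interval records an unresolved one.

**One round.** At a leaf $j$, split each stratum into $K_j$ equal intervals and assign the singletons in increasing order of $s_jx_j$. Then process the internal nodes upward. Suppose $v$ has $q$ children, and write $K'=BK_v$.

1. *Pool.* For a tuple $o=\prod_uO_u$ and an index $k\in\{1,\dots,K'\}^q$, define the *anchor*
$$R_{o,k}=\prod_{u\in\mathrm{ch}(v)}\{a_u\in O_u:I_u(a_u)=\{k_u\}\}.$$
Compute (3) for all anchors from one new batch. For each $o$, let $\psi(o,\cdot)$ minimize $\sum_k|\psi(o,k)-\widehat\mu(R_{o,k})|$ over coordinatewise nondecreasing arrays.

2. *Sort.* In each stratum $O$ of $v$, list its $M$ anchors in increasing order of $\psi$. Break ties by $\sum_uk_u$ and then by a fixed rule. Write $\psi_1\le\dots\le\psi_M$ for the listed values, and set $\psi_0=-\infty$ and $\psi_{M+1}=\infty$.

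3. *Locate.* For a profile $a\in o$, put
$$k^-(a)=(\min I_u(a_u)-1)_u,\qquad k^+(a)=(\max I_u(a_u)+1)_u.$$
Let $\alpha(a)$ and $\beta(a)$ be the positions of $R_{o,k^-(a)}$ and $R_{o,k^+(a)}$. Set $\alpha(a)=0$ if $k^-(a)$ leaves the grid, and $\beta(a)=M+1$ if $k^+(a)$ does.

4. *Regroup, if $v$ is not the root.* For $1\le k<K_v$, let $j_k$ be the least $j$ with $Q(\beta\le j\mid O)\ge k/K_v$. Cut the list $0,\dots,M+1$ after each $j_k$, obtaining $K_v$ segments. Let $I_v(a)$ be the smallest dyadic interval containing the segment numbers of $\alpha(a)$ and $\beta(a)$.

At the root, the new endpoints $L'$ and $U'$ are $\psi_\alpha/\omega$ and $\psi_\beta/\omega$, each clipped to $[L,U]$. Where $\omega=0$, the bracket is unchanged. Finally, split every non-root stratum according to the value of $I_v$, and take the new root tuples as the root strata.

**Schedule.** Let

$$
\varepsilon=n^{-1/(r+1)},\qquad P_t=2^{\lfloor(1-r^{-t})\log_2(1/\varepsilon)\rfloor},\qquad T_2=\lceil\log_r\log_2n\rceil. \tag{5}
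$$

Round $t=1,\dots,T_2$ uses $K=P_t/P_{t-1}$ and batches of size $N=\lfloor n/(3dT_2)\rfloor$. The output is the midpoint of the last bracket.

### 4.4 Selecting the hierarchy

Let $\mathbb P_n$ denote the average over the third part of the sample. The LADDER estimator $\widehat\tau$ minimizes $\mathbb P_n(Z-h)^2$ over the outputs $h$ of Section 4.3.

We also define a selected plug-in estimator $\widehat f$ by the minimum-distance rule of Devroye & Lugosi (2001). It minimizes

$$\Delta(h)=\max_{h',h''}\big|\mathbb P_n[(Z-h)\operatorname{sign}(h'-h'')]\big|,$$

where $h,h',h''$ range over the outputs of Section 4.2.

## 5 Graph Updates and CATE Risk

We first show why similar partial effects justify pooling, and then analyze the updates. Proofs are in Appendix A.

### 5.1 From partial effects to CATE variation

**Lemma 1 (Similar partial effects imply similar CATEs).** *Let $\tau$ satisfy (1). If $\omega(a,\cdot)=\omega(a',\cdot)$ for two profiles at $v$, then*

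$$
\int\omega(a,z)\,|\tau(a,z)-\tau(a',z)|\,dz=|m_v(a)-m_v(a')|. \tag{6}
$$

*Suppose that the pairs $(V_u,V_u')$, $u\in\mathrm{ch}(v)$, are independent, that each $V_u$ and $V_u'$ is a uniform profile at $u$, and that $\omega(V_u,\cdot)=\omega(V_u',\cdot)$ almost surely. Then $V=(V_u)_u$ and $V'=(V_u')_u$ satisfy*

$$
\mathbb E|m_v(V)-m_v(V')|\le\sum_{u\in\mathrm{ch}(v)}\mathbb E|m_u(V_u)-m_u(V_u')|. \tag{7}
$$

A single scalar therefore measures the cost of pooling two profiles, whatever the dimension of the block.

**Theorem 1 (Plug-in stage).** *Under Assumption 1,*

$$\mathbb E\|\widehat f-\tau\|_1\le C\big(n^{-1/(r+2)}+\zeta\big).$$

*The same bound holds for the output of Section 4.2 on a correct hierarchy.*

The density error $\eta$ does not appear in the bound. It multiplies the error of the baseline, which each sweep contracts. If $p$ belongs to an equicontinuous family, a truncated histogram with a small fixed bin width meets the condition on $\eta$, except with probability exponentially small in the size of the auxiliary sample.

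### 5.2 Out-of-sample CATE risk

Theorem 1 bounds the squared error only by $n^{-1/(r+2)}$, because a small ranking error can move a unit across a jump. The updates remove this loss. Write $\delta(x)=\operatorname{dist}(\tau(x),[L(x),U(x)])$, and use primes for quantities after a round.

**Proposition 1 (One update).** *Under Assumption 1, run a round with a correct hierarchy and signs, factor $K$, batch size $N$, and at most $S$ strata at each non-root node.*

*(i) For every realization, the three properties of the strata are preserved, each non-root node has at most $2KB^dS$ new strata, and $\|\omega'\|_1\le\|\omega\|_1/K$.*

*(ii) Conditionally on the state before the round,*

$$
\mathbb E\|\delta'-\delta\|_2^2\le(\log n)^C\left\{\sqrt{\frac{(SK)^r\|\omega\|_1}{N}}+\eta\|f-\tau\|_1+\zeta\right\}.
$$

The factor $\|\omega\|_1$ is the source of the gain. Narrower brackets reduce the noise in the next round, which permits finer groups and in turn narrower brackets. The schedule (5) holds the noise of every round near the final target $\varepsilon$.

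**Theorem 2 (CATE risk).** *Under Assumption 1,*

$$
\mathbb E\,\mathcal R(\widehat\tau)\le\exp\{C(\log\log n)^2\}\left(n^{-1/(r+1)}+\eta\,n^{-1/(r+2)}+\zeta\right).
$$

*Given the nuisance predictions, $\widehat f$ and $\widehat\tau$ can be computed with $Cn^{C_0}$ arithmetic operations, where $C_0$ is an absolute constant.*

The risk is thus $n^{-1/(r+1)+o(1)}$ whenever $\zeta=O(n^{-1/(r+1)})$ and $\eta=O(n^{-1/((r+1)(r+2))})$. For binary trees, it suffices to estimate the propensity and the outcome regressions at rate $n^{-1/6}$ each, and the covariate density at rate $n^{-1/12}$. A known propensity gives $\zeta=0$ with no smoothness condition on the outcome regressions.

## 6 Optimality and Fixed Rankings

The lower bounds hold in a randomized trial. Let $X$ be uniform, let $A$ be an independent fair coin, and let $Y=(A-\frac12)\tau(X)+N(0,1)$. With $\widehat e=\frac12$, $\widehat p=1$ and $\widehat\mu_a=0$, Assumption 1 holds with $\zeta=\eta=0$.

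**Theorem 3 (Lower bounds).** *In this trial, let $d>r$, and take suprema over $\tau\in\mathcal T_{d,r}$.*

*(a) Every estimator $\check\tau$ satisfies*
$$\sup\mathbb E\|\check\tau-\tau\|_1\ge cn^{-1/(r+2)},\qquad\sup\mathbb E\,\mathcal R(\check\tau)\ge cn^{-1/(r+1)}.$$

*(b) Suppose $\check\tau(x)=h(\check g(x_1,\dots,x_r),x_{r+1},\dots,x_d)$, where $h$ is nondecreasing in its first argument and $\check g$ is computed from the treatments, the outcomes and the first $r$ covariates. Then $\sup\mathbb E\,\mathcal R(\check\tau)\ge cn^{-1/(r+2)}$.*

*(c) Suppose $d\ge4$ and $\check\tau(x)=h(\sum_i\ell_i(x)Y_i)$, where $h$ is nondecreasing and the weights $\ell_i$ depend only on covariates and treatments. Then $\sup\mathbb E\,\mathcal R(\check\tau)\ge cn^{-2/d}$.*

*In (b) and (c), the function $h$ may depend on all the data and on $\tau$.*

Part (c) covers every monotone recalibration of a kernel, nearest-neighbor, series or kernel ridge plug-in whose tuning does not use the outcomes. Part (b) shows that a ranking of a block, if it is to be respected, must use information from outside the block to reach the optimal rate. In LADDER, the bracket width supplies that information.

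## 7 Conclusion

For nested monotone effects in fixed dimension, and with sufficiently accurate nuisance estimates, updating effect-similarity graphs attains the minimax exponent $1/(r+1)$ in polynomial time. This is the exponent of monotone regression in $r+1$ variables, however many covariates and layers there are.

**Limitations and future work.** The upper and lower bounds for squared error differ by the factor $\exp\{C(\log\log n)^2\}$. The constants and the search over hierarchies grow rapidly with $d$, and we make no claim about performance at benchmark sample sizes. The model excludes rank reversals and covariates shared between sibling blocks. We do not know whether the term involving $\eta$ in Theorem 2 can be removed efficiently. LADDER uses hard pooling and fresh batches, so our results do not analyze NEAR's same-sample neural implementation.

## A Proofs and Risk Analysis

Except in the selection arguments and the lower bounds, the hierarchy and signs are those of (1).

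### A.1 Partial effects and pooled estimates

*Proof of Lemma 1.* By (2), the difference $\tau(a,z)-\tau(a',z)$ does not change sign with $z$. Since $\omega\ge0$, this proves (6).

For (7), replace $V_u$ by $V_u'$ one child at a time. At the step for $u$, the other children's profiles are jointly uniform and independent of $(V_u,V_u')$. Move the absolute value inside the integral defining $m_v$ and average over those profiles. The result is the left side of (6) for node $u$ at $(V_u,V_u')$. Taking expectations and summing over $u$ proves (7). □

**Lemma 2 (Pooling error).** *Let $R_1,\dots,R_M$ be disjoint sets of profiles at one node. If these sets, $\omega$ and $f$ are fixed before the batch is drawn, then*

$$
\mathbb E\sum_{l=1}^MQ(R_l)\,|\widehat\mu(R_l)-\mu(R_l)|\le\|\omega\|_\infty\,\eta\|f-\tau\|_1+C\zeta+C\|\omega\|_2\sqrt{M/N}.
$$

*Proof.* Direct calculation gives $\mathbb E[Z\mid X]=\tau(X)+b(X)$, where

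$$b=(e-\widehat e)\left\{\frac{\mu_1-\widehat\mu_1}{\widehat e}+\frac{\mu_0-\widehat\mu_0}{1-\widehat e}\right\}.$$

By Cauchy–Schwarz, $\|b\|_1\le\zeta/c_0$. The mean of $Q(R)\{\widehat\mu(R)-\mu(R)\}$ is

$$\int1_R\,\omega\,\{(p/\widehat p-1)(\tau-f)+(p/\widehat p)b\}\,dQ.$$

Since $\mathbb E[Z^2\mid X]\le C$, its variance is at most $(C/N)\int1_R\,\omega^2dQ$. Sum the absolute means and the standard deviations over the disjoint sets, and apply Cauchy–Schwarz to the second sum. □

### A.2 The plug-in stage

*Proof of Theorem 1.* Condition on the baseline $f$ of a sweep with batch size $N$, and let $e_v=\mathbb E\|\widehat m_v-m_v\|_1$. Let $\Pi_v$ denote $Q$-averaging over the cells at $v$.

At a leaf, $m_v$ is monotone with values in $[-1,1]$, so $\|m_v-\Pi_vm_v\|_1\le2/W$.

At an internal node, draw $V_u$ uniformly and then draw $V_u'$ uniformly from the level set of $\widehat m_u$ that contains $V_u$. Do this independently for each child. Jensen's inequality and (7) give

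$$
\|m_v-\Pi_vm_v\|_1\le\sum_u\mathbb E|m_u(V_u)-m_u(V_u')|\le2\sum_u\|\widehat m_u-m_u\|_1,
$$

where the last step uses $\widehat m_u(V_u)=\widehat m_u(V_u')$.

There are at most $W^r$ cells, and rounding adds at most $1/W$ to the error. Lemma 2 therefore gives

$$
e_v\le2\sum_{u\in\mathrm{ch}(v)}e_u+\eta\|f-\tau\|_1+C\big(\zeta+W^{-1}+\sqrt{W^r/N}\big).
$$

Unrolling this recursion multiplies the terms after the sum by $\sum_v2^{{\rm depth}(v)}\le d2^d$. By the condition on $\eta$, the expected error $E_t$ after sweep $t$ satisfies

$$
E_t\le\tfrac12E_{t-1}+C\big(\zeta+W^{-1}+2^{(T_1-t)/2}\sqrt{W^r/n}\big),\qquad E_0\le1.
$$

Summing the geometric series gives $E_{T_1}\le C(n^{-1/(r+2)}+\zeta)$.

For selection, condition on the candidates and let $f^*$ be a correct one. With $s=\operatorname{sign}(\widehat f-f^*)$,

$$\mathbb P_n|\widehat f-f^*|=\mathbb P_n[(Z-f^*)s]-\mathbb P_n[(Z-\widehat f)s]\le2\Delta(f^*).$$

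There are at most $C$ candidates, and every average involved has variance at most $C/n$. Hence $\mathbb E\Delta(f^*)\le C(\|f^*-\tau\|_1+\zeta+n^{-1/2})$. Replacing $\mathbb P_n|\widehat f-f^*|$ by its population value costs a further $Cn^{-1/2}$ in expectation. Since $p\ge c_0$, the claim follows. □

### A.3 Ladders and bracket width

The statements in this subsection hold for every realization of the data.

**Lemma 3 (Few profiles straddle a cut).** *Suppose the children of $v$ have ladders. Then $\alpha<\beta$, and in each stratum $O$ of $v$,*

$$
Q(\alpha\le j<\beta\mid O)\le\theta:=\frac1{4K_v}\qquad\text{for }0\le j\le M. \tag{8}
$$

*If $v$ is not the root, then $I_v$ is a ladder.*

*Proof.* Within a tuple, position is strictly increasing in each coordinate of $k$, by the monotonicity of $\psi$ and the tie rule. Hence $\alpha<\beta$.

Condition on a tuple $o\subseteq O$. Under $Q$ the intervals $I_u$ are independent. By (4), each contains any given point with probability at most $2\kappa/K'$. The probability that some $I_u$ contains $1$ or $K'$ is thus at most $4r\kappa/K'$.

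Outside this event, both $k^-$ and $k^+$ lie in the grid. The indices with position greater than $j$ form an upper set $\mathcal U$, and $\alpha\le j<\beta$ means that $k^-\notin\mathcal U$ and $k^+\in\mathcal U$. Change $k^-$ to $k^+$ one coordinate at a time, in a fixed order. At some child $u$, the index enters $\mathcal U$.

The section of $\mathcal U$ along that coordinate has the form $\{i+1,\dots,K'\}$, where $i$ is determined by the other children. Entry requires $\min I_u-1\le i<\max I_u+1$, so $I_u$ contains $i$ or $i+1$. By independence, this has probability at most $4\kappa/K'$ for each $u$. The total probability is at most $8r\kappa/K'\le\theta$. Averaging over $o$ proves (8).

Because $\alpha<\beta$, (8) also bounds every atom of $\beta$ by $\theta$. The probability that $\beta$ lies in segment $k$ is therefore within $\theta$ of $1/K_v$. On that event, $I_v=\{k\}$ unless $k>1$ and $\alpha\le j_{k-1}<\beta$. Thus

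$$\frac1{K_v}-2\theta\le Q(I_v=\{k\}\mid O)\le\frac1{K_v}+\theta .$$

If $J$ is not a singleton, then $I_v=J$ forces $\alpha$ and $\beta$ onto opposite sides of the cut between the two halves of $J$. This has probability at most $\theta$, which completes the proof of (4). □

*Proof of Proposition 1(i).* Leaves have ladders by construction, so Lemma 3 applies at every node by induction.

The new strata of the children determine the old tuple and the intervals $I_u$. They therefore determine $\alpha$, $\beta$, the new stratum of the parent and, at the root, the new bracket. New leaf strata are intervals. Each non-root stratum splits into fewer than $2K_v\le2KB^d$ parts.

Fix an old root stratum $O$ with $\omega>0$, and let $t\in[L,U)$. Then $L'\le t<U'$ holds exactly when $\psi_\alpha\le\omega t<\psi_\beta$. This is the event $\alpha\le j<\beta$, where $j$ is the last position with $\psi_j\le\omega t$. Integrating (8) over $t$ bounds the average of $U'-L'$ on $O$ by $\omega/(4K)$. Summing over root strata proves the claim. □

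### A.4 Error propagation through the tree

At an internal node, let $\bar m_v(a)$ be $m_v(a)$ clipped to $[\psi_{\alpha(a)},\psi_{\beta(a)}]$. At a leaf, let $\bar m_v=m_v$. Put

$$D_v=\|\bar m_v-m_v\|_1 .$$

For profiles $a,a'$ in one stratum of a non-root node,

$$
\max I_v(a)<\min I_v(a')\quad\Longrightarrow\quad\bar m_v(a)\le\bar m_v(a'). \tag{9}
$$

At a leaf this follows from (2). At an internal node, the premise implies $\beta(a)<\alpha(a')$, and the list is sorted.

The next lemma rearranges the profiles so that the ladder becomes exactly correct. The rearrangement preserves the uniform law, as Lemma 1 requires. In Lemmas 4 and 5 the data are held fixed.

**Lemma 4 (Rearrangement).** *For a non-root node $u$, there is a pair $(V_u,V_u^*)$ of uniform profiles, almost surely in the same stratum, with two properties.*

*(a) $\mathbb E|m_u(V_u)-m_u(V_u^*)|\le2D_u$.*

*(b) Let $(\widetilde V_u,\widetilde V_u^*)$ be an independent copy. Almost surely, if $V_u$ and $\widetilde V_u$ share a stratum and $\max I_u(V_u)<\min I_u(\widetilde V_u)$, then $g_u(V_u^*)\le g_u(\widetilde V_u^*)$.*

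*Proof.* We use two standard facts. First, the rank $\xi$ of a real random variable in its own distribution, with ties broken uniformly, is uniform on $(0,1)$, and the variable almost surely equals its quantile function at $\xi$ (Rüschendorf, 2009). Second, coupling two real laws through a common rank minimizes the mean absolute difference.

Work conditionally on a stratum $O$, with $V_u$ uniform on $O$. Let $\xi$ be the rank of $\bar m_u(V_u)$, with ties broken first by $\max I_u(V_u)$ and then at random. Applying the first fact within each atom of $\bar m_u(V_u)$ shows that this tie-breaker is uniform, so the fact applies to $\xi$.

Let $V^\circ$ be another uniform point of $O$, and let $\xi^\circ$ be the randomized rank of $g_u(V^\circ)$. Draw $V_u^*$ from the conditional law of $V^\circ$ given $\xi^\circ=\xi$. Then $V_u^*$ is uniform on $O$, and $g_u(V_u^*)$ is almost surely a nondecreasing function of $\xi$.

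By (2), $m_u$ is a nondecreasing function of $g_u$ on $O$. Hence $\bar m_u(V_u)$ and $m_u(V_u^*)$ are coupled through a common rank. Since $m_u(V_u^*)$ and $m_u(V_u)$ have the same law,

$$\mathbb E|\bar m_u(V_u)-m_u(V_u^*)|\le\mathbb E|\bar m_u(V_u)-m_u(V_u)|.$$

The triangle inequality and averaging over strata give (a). Under the premise of (b), property (9) and the tie rule give $\xi\le\widetilde\xi$, which proves (b). □

**Lemma 5 (One node).** *At every internal node $v$,*

$$
D_v\le C\kappa^r\Big(\sum_{u\in\mathrm{ch}(v)}D_u+\nu_v\Big),\qquad\nu_v=\sum_{o,k}Q(R_{o,k})\,|\widehat\mu(R_{o,k})-\mu(R_{o,k})|.
$$

*Proof.* Take independent pairs from Lemma 4 for the children, and let $V=(V_u)_u$ and $V^*=(V_u^*)_u$. These two profiles lie in the same tuple. By (7) and Lemma 4(a),

$$H:=\mathbb E|m_v(V)-m_v(V^*)|\le2\sum_uD_u .$$

Define $\mu^*(o,k)=\mathbb E[m_v(V^*)\mid V\in R_{o,k}]$. Within a tuple, $m_v$ is a nondecreasing function of $(g_u)_u$. This has two consequences.

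First, $\mu^*(o,\cdot)$ is nondecreasing. Suppose $k'$ is obtained from $k$ by increasing coordinate $u$. Realize the two conditional laws with identical pairs for the other children and independent pairs for $u$. Lemma 4(b) then orders the two values of $m_v(V^*)$ almost surely.

Second, almost surely on $\{V\in o\}$,

$$
\mu^*(o,k^-(V))\le m_v(V^*)\le\mu^*(o,k^+(V)), \tag{10}
$$

where each inequality is asserted when its index lies in the grid. To see this, fix $k$ and take an independent copy $(\widetilde V,\widetilde V^*)$ conditioned on $\widetilde V\in R_{o,k}$. On $\{V\in o,\ k^+(V)=k\}$, Lemma 4(b) applies to every child, so $m_v(V^*)\le m_v(\widetilde V^*)$. Averaging over the copy gives the upper bound. The lower bound is symmetric.

For an array $\varphi$ indexed by anchors, put

$$\|\varphi\|_*=\sum_{o,k}Q(o)(K')^{-q}|\varphi(o,k)|.$$

The lower bound in (4) gives $\|\varphi\|_*\le2^r\sum_{o,k}Q(R_{o,k})|\varphi(o,k)|$. The array $\mu^*$ is feasible in the isotonic fit, so $\|\psi-\widehat\mu\|_*\le\|\mu^*-\widehat\mu\|_*$. The anchors are disjoint, so $\sum_{o,k}Q(R_{o,k})|\mu(R_{o,k})-\mu^*(o,k)|\le H$. Together these give

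$$
\|\psi-\mu^*\|_*\le2\|\widehat\mu-\mu^*\|_*\le2^{r+1}(\nu_v+H). \tag{11}
$$

By (10), the distance from $m_v(V)$ to $[\psi_{\alpha(V)},\psi_{\beta(V)}]$ is at most

$$|m_v(V)-m_v(V^*)|+|\psi-\mu^*|(o,k^-(V))+|\psi-\mu^*|(o,k^+(V)).$$

A term is omitted when its index leaves the grid, since the corresponding endpoint is then infinite.

Prescribing $k^+(V)$ or $k^-(V)$ forces each $I_u$ to contain a given point. By (4), each value therefore has probability at most $(2\kappa/K')^q$ given $o$. Taking expectations yields

$$D_v\le H+2(2\kappa)^r\|\psi-\mu^*\|_* .$$

Substituting (11) and the bound on $H$ proves the lemma. □

*Proof of Proposition 1(ii).* Each node has at most $(SKB^d)^r$ anchors, and they are determined before its batch is drawn. Also, $B\le C\log n$ and $\|\omega\|_2^2\le2\|\omega\|_1$. Leaves have $D_v=0$. Iterating Lemma 5 over at most $d$ levels and applying Lemma 2 bounds $\mathbb ED_{\rm root}$ by the right side of the claimed inequality.

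It remains to show that $\|\delta'-\delta\|_2^2\le D_{\rm root}$. Let $\tau^\circ$ be $\tau$ clipped to $[L,U]$. Since the brackets are nested,

$$\delta'-\delta=\operatorname{dist}(\tau^\circ,[L',U'])\le\omega .$$

Clipping is nondecreasing and 1-Lipschitz. Where $\omega>0$, the same quantity is therefore also at most $\operatorname{dist}(\tau,[\psi_\alpha/\omega,\psi_\beta/\omega])$. Multiplying the two bounds gives

$$(\delta'-\delta)^2\le\operatorname{dist}(\omega\tau,[\psi_\alpha,\psi_\beta]).$$

This also holds where $\omega=0$. The right side integrates to $D_{\rm root}$. □

### A.5 Rates and computation

*Proof of Theorem 2.* Condition on the baseline $f$. By Proposition 1(i), before round $t$,

$$S\le(2B^d)^{t-1}P_{t-1},\qquad\|\omega\|_1\le2/P_{t-1}.$$

The schedule (5) gives $P_t^r\le\varepsilon^{-r+r^{1-t}}$ and $1/P_{t-1}\le2\varepsilon^{1-r^{1-t}}$. Since $1/n=\varepsilon^{r+1}$,

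$$
\frac{(SK)^r\|\omega\|_1}{N}\le CT_2(2B^d)^{rT_2}\frac{P_t^r}{nP_{t-1}}\le\exp\{C(\log\log n)^2\}\,\varepsilon^2 . \tag{12}
$$

Let $\delta_t$ and $\omega_t$ be the values after round $t$. Then $\delta_0=0$. Also $P_{T_2}\ge1/(4\varepsilon)$, so $\|\omega_{T_2}\|_1\le8\varepsilon$. The final midpoint $h^*$ satisfies $|h^*-\tau|\le\omega_{T_2}/2+\delta_{T_2}$. Using $\omega_{T_2}\le2$,

$$
\|h^*-\tau\|_2^2\le8\varepsilon+2T_2\sum_{t=1}^{T_2}\|\delta_t-\delta_{t-1}\|_2^2 .
$$

Apply Proposition 1(ii) and (12), and then average over $f$ using Theorem 1. This proves the stated risk bound for $h^*$.

For selection, condition on the candidates. For each candidate $h$, the criterion $\mathbb P_n(h^2-2hZ)$ has variance at most $C/n$. Its mean is within $C\zeta$ of $\mathcal R(h)-\int\tau^2p\,dQ$. There are at most $C$ candidates, so

$$\mathbb E\,\mathcal R(\widehat\tau)\le\mathbb E\,\mathcal R(h^*)+C(n^{-1/2}+\zeta).$$

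The last term is absorbed in the stated bound.

For computation, note that every function constructed by the method is evaluated by passing finite labels up the hierarchy through lookup tables. At a non-root node, the baseline label has at most $W$ values and the current label has at most $n^{1/(r+1)+o(1)}$ values. The table for their joint label thus has at most $n^2$ entries.

Under $Q$, the labels of siblings are independent. One upward pass through the tables therefore computes any required volume, or any integral in (3), exactly. Each node has at most $n$ cells or anchors in each of the $O(\log n)$ sweeps and rounds. Finally, least-absolute-deviation isotonic regression on a finite partial order takes polynomially many operations (Stout, 2013). The total is $Cn^{C_0}$. □

### A.6 Lower bounds

In the trial of Section 6, $Z=2(2A-1)Y=\tau(X)+N(0,4)$, and $A$ is independent of $(X,Z)$. We use the following testing bound: any test between two equally likely laws with Kullback–Leibler divergence at most $D$ errs with probability at least $e^{-D}/4$ (Tsybakov, 2009, Section 2.4).

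Each construction uses a grid with indices $k_j=\lfloor Wx_j\rfloor$ and independent fair bits $\sigma$. We bound the risk averaged over the bits. In (a) and (b), take a hierarchy in which the leaves $1,\dots,r$ are the children of one node.

*Proof of Theorem 3(a).* Let $W=\lceil n^{1/(r+2)}\rceil$ and $k=(k_1,\dots,k_r)$. Define

$$
F_\sigma(x_1,\dots,x_r)=\frac14+\frac{k_1+\dots+k_r+\sigma_k}{2rW}. \tag{13}
$$

This function is nondecreasing with values in $[1/4,3/4]$, so $\tau=F_\sigma$ lies in $\mathcal T_{d,r}$. Flipping one bit changes the data law by a divergence of at most $CnW^{-r-2}\le C$. At every $x$, the error is therefore at least $1/(4rW)$ with probability at least $c$. Integrating over $x$ proves the first bound.

For the second bound we use the antichain construction from isotonic regression (Han et al., 2019). Let $W=\lceil n^{1/(r+1)}\rceil$ and $k=(k_1,\dots,k_{r+1})$. Some value $s$ of $\sum_jk_j$ is shared by at least $W^r/(r+1)$ cells. Let $\tau$ equal $0$, $\sigma_k$ or $1$ according as the sum is below, equal to or above $s$.

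This is the indicator of an upper set. It can be written as $1\{x_{r+1}+F(x_1,\dots,x_r)\ge1\}$ with $F$ nondecreasing, so it lies in $\mathcal T_{d,r}$. Flipping one bit gives a divergence of at most $nW^{-r-1}/8\le1/8$. On a set of measure at least $1/((r+1)W)$, the error at each point is thus at least $1/2$ with probability at least $c$. □

*Proof of Theorem 3(b).* Take $\tau=1\{x_{r+1}+F_\sigma\ge1\}$, with $F_\sigma$ and $W$ as in (13). Given the first $r$ covariates, $Z$ is a Bernoulli variable with mean $F_\sigma\in[1/4,3/4]$ plus independent noise. By data processing, flipping two bits changes the law of the data available to $\check g$ by a divergence of at most $CnW^{-r-2}\le C$.

Fix a profile $a$ with $k_1\ne k_2$, and let $a'$ be $a$ with its first two coordinates exchanged. Their cells are distinct and have the same index sum. With probability $1/2$ their bits differ. Condition on this event and on all other bits. By the testing bound, with probability at least $c$ the profile with the larger value of $F_\sigma$ does not receive a strictly larger value of $\check g$.

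Call that profile $a$. Then $\check\tau(a,z)\le\check\tau(a',z)$ for all $z$. On a set of contexts of measure $1/(2rW)$, we have $\tau(a,z)=1$ and $\tau(a',z)=0$, so the two squared errors sum to at least $1/2$. The exchange preserves $Q$, and profiles with $k_1\ne k_2$ have measure at least $1/2$. Integrating gives risk at least $c/W$. □

*Proof of Theorem 3(c).* Let $W=\lceil n^{1/d}\rceil$ and $\rho=1/(4dW)$. Define

$$b_j=1\{x_j\ge\tfrac12\}\ \ (j=1,2),\qquad y=\sum_{j=3}^d(k_j+\sigma_{j,k_j}),\qquad\chi=(-1)^y,$$

and set

$$\tau=\rho\,(4y+2b_1+2b_2+b_1\chi).$$

The integer $t=2y+b_1$ is a sum of nondecreasing univariate functions. Moreover $\tau=\rho\{\varphi(t)+2b_2\}$, where $\varphi(t)=2t+(t\bmod2)(-1)^{\lfloor t/2\rfloor}$ is nondecreasing on the integers. Since $0\le\tau\le1$, we have $\tau\in\mathcal T_{d,r}$.

Fix $x$ with $(b_1,b_2)=(1,0)$, and let $x'$ be $x$ with its first two coordinates exchanged. Then $\tau(x)-\tau(x')=\rho\chi(x)$. Condition on the covariates and treatments. The difference between the linear scores at $x$ and $x'$ is $G=\sum_iw_iZ_i$ for a fixed vector $w$. If $\chi(x)G\le0$, monotonicity of $h$ forces the absolute errors at $x$ and $x'$ to sum to at least $\rho$.

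Fix all bits except the $d-2$ bits that determine $\chi(x)$. Averaged over these bits, $\chi(x)\tau(X_i)$ equals $\rho\,b_1(X_i)$ if $X_i$ has the same indices $k_3,\dots,k_d$ as $x$, and it equals zero otherwise. The additive terms vanish in this average because $d-2\ge2$.

Let $N_x$ count the observations with these indices. By Cauchy–Schwarz, at least one choice of the free bits has $\chi(x)\mathbb EG\le\rho\|w\|_2\sqrt{N_x}$. Since $G$ is Gaussian with variance $4\|w\|_2^2$, this choice gives

$$\Pr\{\chi(x)G\le0\}\ge\Phi(-\rho\sqrt{N_x}/2),$$

where $\Phi$ is the standard normal distribution function. The inequality is trivial if $w=0$.

That choice has prior probability at least $2^{-d}$, and $\rho^2\mathbb EN_x=\rho^2nW^{2-d}\le1$. By Markov's inequality, the event $\chi(x)G\le0$ has overall probability at least $c$. Integrating over $x$ gives average $L_1$ error at least $c\rho$. Jensen's inequality then gives average squared error at least $c\rho^2$, which is of order $n^{-2/d}$. □
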